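# CONFIDENCE INTERVALS FOR A ONE-SIDED DENSITY UNDER UNKNOWN SYMMETRIC ERRORS: WILKS' THEOREM AND THE EXACT COST OF NOT KNOWING THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We construct empirical likelihood confidence intervals for a deconvolved density $f_X(x)$ from one contaminated sample, when the error distribution is symmetric but otherwise unknown. The density must vanish to the left of an unknown point $\tau$, be smooth to its right, and behave like $(x-\tau)^{a-1}$ there, with unknown $a<3$. For ordinary smooth errors we prove Wilks' theorem for minimum phase densities, which include the decreasing and the infinitely divisible ones, and for generic densities with a known upper bound on their support. In the minimum phase case we also find the exact asymptotic length of the shortest equal-tailed intervals over Sobolev neighborhoods of a smooth model. Not knowing the error distribution divides the effective sample size by $1+f_Y(2\tau-x)/f_Y(x)$, where $f_Y$ is the density of the observations. This factor is at most 2 for unimodal errors. The threshold 3 is sharp: for gamma densities with $a>3$ and Laplace errors, the rate itself becomes slower. For super smooth errors and minimum phase densities we obtain conservative intervals that shrink at a logarithmic rate.

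*Keywords and phrases:* Deconvolution; Efficiency bound; Empirical likelihood; Phase function; Unknown error distribution.

*AMS Classification:* 62G07, 62G15, 62G20

## 1 Introduction

In the errors-in-variables model one observes

$$Y_j=X_j+u_j,\qquad j=1,\dots,n, \tag{1.1}$$

where all the variables on the right are independent and the $X_j$ have a common density $f_X$. If the characteristic function $\phi_u$ of the errors is known, $f_X(x)$ is estimated by

$$\tilde f_n(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{it(Y_j-x)}\frac{\phi_K(ht)}{\phi_u(t)}\,dt, \tag{1.2}$$

with a kernel $K$ and a bandwidth $h$. The errors are called ordinary smooth if $\phi_u$ decays like a power, and super smooth if it decays exponentially. Fan (1991) proved that (1.2) is asymptotically normal. Song (2011), extending Chen (1996), based empirical likelihood intervals on it for symmetric errors, and remarked that a known error density appears to be needed for identifiability.

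That assumption is the main obstacle to using such intervals. Kato and Sasaki (2018) removed it when a second sample of errors, or repeated measurements, is available. For a single sample, Butucea and Matias (2005) allowed an unknown scale parameter. Delaigle and Hall (2016) noted that a positive $\phi_u$ leaves the phase of the characteristic function unchanged, and estimated $f_X$ from the phase alone. Nghiem and Potgieter (2018) extended their method to heteroscedastic errors. Florens, Simar and Van Keilegom (2020) used a Laguerre family to estimate the boundary of a one-sided variable under unknown symmetric errors, which is the setting of stochastic frontier analysis.

To our knowledge, neither a confidence interval with proved coverage nor an efficiency bound for $f_X(x)$ is available when the errors are only known to be symmetric. Some restriction on $X$ is unavoidable, since a normal $X$ cannot be separated from a normal error. We consider smooth densities that start at an unknown point $\tau$ like $(x-\tau)^{a-1}$, under a condition on the complex zeros of $\phi_X$. For ordinary smooth errors we show the following.

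1. If $a<3$, an empirical likelihood ratio that uses neither $\phi_u$, $\tau$ nor $a$ is asymptotically $\chi^2_1$. Each error may have its own distribution.
2. If $a<3$ and the density is minimum phase, the local minimax cost of not knowing the error distribution is a factor $1+f_Y(2\tau-x)/f_Y(x)$ in sample size. The lower bound applies to all equal-tailed intervals. Empirical likelihood intervals, widened by a bias bound, come arbitrarily close to it.
3. For every $a>3$ the cost can be infinite.

The factor comes from a reflection. A small symmetric ripple in the error density is transmitted by the edge of $f_X$ to two places, $x$ and $2\tau-x$. At $x$ it imitates a ripple in $f_X$. Only the observations near $2\tau-x$, outside the support of $X$, can tell the two apart, so their sampling noise enters the answer.

Several tools are classical. The recovery of a minimum phase function from its phase is the Kramers–Kronig relation; see Quatieri and Oppenheim (1981). Condition (B) below is the continuous version of a condition of Hayes, Lim and Oppenheim (1980). The link between shortest intervals and an extremal problem is due to Donoho (1994).

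Section 2 constructs the intervals, and Section 3 determines the cost of not knowing the error distribution. Section 4 gives examples, and Section 5 contains the proofs.

We write $\phi_g(t)=\int e^{ity}g(y)dy$ for a function $g$, and $\phi_V$ for the characteristic function of a variable $V$. If the errors are not identically distributed, $\phi_u$, $\phi_Y$ and $f_Y$ denote averages over $j\le n$. We put $K_h=K(\cdot/h)/h$ and $f_h=K_h*f_X$. Convergence in distribution is written $\Longrightarrow_d$.

## 2 Empirical Likelihood Confidence Interval

Let $\gamma_s$ be the gamma density with shape $s$ and scale 1. Fix $a>0$, an integer $r\ge\max(3,2a)$ and a constant $M$. We assume:

**(A1).** $X\ge\tau$, and $f_X(\tau+y)=\sum_{k=0}^r b_k\gamma_{a+k}(y)+R(y)$ on $\mathbb R$. Here $|b_k|\le M$, $R^{(r-1)}$ is absolutely continuous on $\mathbb R$, $\|R^{(k)}\|_1\le M$ for $0\le k\le r$, and $\|R^{(r)}\|_2\le M$.

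**(A2).** The function $\Psi(\zeta)=(1-i\zeta)^aEe^{i\zeta(X-\tau)}$ satisfies $1/M\le|\Psi(\zeta)|\le M$ for $\operatorname{Im}\zeta\ge0$.

**(A3).** Each $u_j$ is symmetric about 0, and $\phi_u>0$. Also $E(X-\tau)^{1/2}\le M$, $n^{-1}\sum E|u_j|^{1/2}\le M$ and $1/M\le x-\tau\le M$.

**(A4).** $\phi_K$ is real, even, infinitely differentiable, supported in $[-1,1]$ and equal to 1 near 0.

For $a=1$, (A1) just says that $f_X$ has $r$ derivatives on $[\tau,\infty)$ with the stated integrability. For a fixed density satisfying (A1), the minimum phase condition (A2) holds for some $M$ if and only if $b_0\ne0$ and $\phi_X$ has no zero in the closed upper half-plane.

Unless stated otherwise, the distributions may change with $n$, provided that $a,r,M$ and the $\beta,\omega$ introduced below stay fixed. All limits are therefore uniform over the models that satisfy the assumptions.

Let $\theta$ be the continuous argument of $\phi_Y$ with $\theta(0)=0$. It is also the argument of $\phi_X$. Lemma 5.1 shows that $\log|\phi_X|=\mathcal C\theta$, where

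$$\mathcal Cw(t)=\frac{2t^2}{\pi}\ \mathrm{p.v.}\!\int_0^\infty\frac{w(v)}{v(v^2-t^2)}\,dv. \tag{2.1}$$

The phase cannot be estimated at high frequencies, so we extrapolate it. For a real function $w$ on $[0,3/h]$, let $\Pi_hw$ be its least squares fit on $[2/h,3/h]$ by a linear combination of $v,1,v^{-1},\dots,v^{-r}$. Let $\mathcal E_hw$ equal $w$ on $[0,2/h]$ and $\Pi_hw$ on $(2/h,\infty)$, and put

$$\mathcal Aw=iw+\mathcal C\mathcal E_hw .$$

For probability weights $p=(p_1,\dots,p_n)$, let $\hat\phi_p(t)=\sum p_je^{itY_j}$. Let $\hat\theta_p$ be its continuous argument on $[0,3/h]$, starting from 0. Weights for which $\hat\phi_p$ vanishes on this interval are discarded. Define

$$T(p)=\frac1\pi\operatorname{Re}\int_0^{1/h}e^{-itx}\phi_K(ht)\exp\{\mathcal A\hat\theta_p(t)\}\,dt. \tag{2.2}$$

Equal weights give $\hat\phi$, $\hat\theta$ and the point estimator $\hat f_n(x)$. Following Owen (1988), the log empirical likelihood ratio and the confidence set are

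$$l(\vartheta)=\inf\Big\{-2\sum_{j=1}^n\log(np_j):T(p)=\vartheta\Big\},\qquad I_n(z)=\{\vartheta:l(\vartheta)\le z^2\}.$$

No variance estimate is needed.

### 2.1 Ordinary Smooth Case

Put $\mu=\max(1,2a-1)$ and

$$V(x)=f_Y(x)+f_Y(2\tau-x).$$

Let $\omega$ be a fixed function with $1/t\le\omega(t)\to0$ as $t\to\infty$. We use the following conditions.

**(O1).** For some $\beta>\max(0,1-a)$ and $c>0$, we have $1/M\le(1+|t|)^\beta\phi_u(t)\le M$ for all $t$, and $|t^\beta\phi_u(t)-c|\le M\omega(t)$ for $t\ge1$.

**(O2).** $V(x)\ge1/M$.

**(O3).** $nh^{2\beta+2\mu+1}/\log^8n\to\infty$ and $nh^{2\beta+2r}=O(1)$.

**(O4).** $nh^{2\beta+2r}\to0$.

The bandwidth conditions are compatible because $\mu\le r-1$. Define

$$S_K^2=\frac1\pi\int_0^\infty\phi_K(t)^2t^{2\beta}dt,\qquad B_K^2=\frac1\pi\int_0^\infty\frac{(1-\phi_K(t))^2}{t^{2r}}dt,\qquad \sigma_n^2=\frac{S_K^2V(x)}{c^2nh^{2\beta+1}}. \tag{2.3}$$

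**Theorem 1.** *Let $a<3$, and assume (A1)–(A4) and (O1)–(O3). Then*

$$\frac{\hat f_n(x)-f_h(x)}{\sigma_n}\Longrightarrow_d N(0,1).$$

*For each $z>0$, with probability tending to one, $I_n(z)$ is an interval with endpoints $\hat f_n(x)\pm z\sigma_n+o_p(\sigma_n)$.*

The estimator (1.2) has the same centering $f_h(x)$. Its asymptotic variance is $\sigma_n^2$ with $f_Y(x)$ in place of $V(x)$.

**Theorem 2.** *Under the assumptions of Theorem 1 and (O4), $l(f_X(x))\Longrightarrow_d\chi_1^2$.*

Hence $I_n(z_{1-\alpha/2})$ has asymptotic coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

If the errors are identically distributed and $r\ge6$, the bandwidth can be chosen without knowing $a$ or $\beta$. Set aside $\lfloor n/\log n\rfloor$ observations, and let $\hat t$ be the first positive frequency at which their empirical characteristic function has modulus $n^{-1/4}$. By (5.5) below, $\hat s=\log n/(4\log\hat t)\to a+\beta$ in probability. Since $2\mu+1<2a+5<2r$, Theorem 2 applies conditionally to the remaining observations with $h=n^{-1/(2\hat s+5)}$.

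For bounded variables, the minimum phase condition can be replaced by a generic one.

**(B).** The law of $X$ does not depend on $n$, $b_0\neq0$, and $X\le\bar x$ for a known $\bar x$. The entire functions $\phi_X(\zeta)$ and $\phi_X(-\zeta)$ have no common zero.

The last requirement is generic in the following sense. Tilting a compactly supported density by $e^{sy}$ moves every zero of $\phi_X$ by $is$, so the requirement fails for at most countably many $s$.

Under (B) we correct (2.2) by a polynomial factor. Let $T(p;y,w)$ denote (2.2) with $y$ in place of $x$ and an extra factor $w(t)$ in the integrand. Let

$$\phi_W(t)=\prod_{k\ge1}\frac{\sin(2^{-k}t)}{2^{-k}t},$$

which is the transform of a smooth density on $[-1,1]$ and has only real zeros. Let $\hat\theta_\infty$ be the constant term of $\Pi_h\hat\theta$, and put $\hat N=\max(0,2\lfloor\hat\theta_\infty/(2\pi)\rfloor)$. Among real even polynomials $P$ of degree at most $2\hat N$ with $P(0)=1$, let $\hat Q_p$ minimize

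$$\int_{\bar x+2}^{\bar x+3}T(p;y,P\phi_W)^2\,dy .$$

**Theorem 3.** *Theorems 1 and 2 remain true if (A2) is replaced by (B) and $T(p)$ is replaced by $T(p;x,\hat Q_p)$.*

### 2.2 Super Smooth Case

For super smooth errors we do not prove a $\chi^2$ limit. We give a conservative interval, which in fact allows any rate of decay of $\phi_u$.

**(S1).** $\phi_u$ is bounded below by a fixed positive continuous function.

**(S2).** $\|R^{(r)}\|_2\le L$ for a known $L>0$.

Let $\hat h$ be the smallest $h\ge n^{-1/(8r)}$ such that $|\hat\phi|\ge n^{-1/4}$ on $[0,3/h]$. The threshold $n^{-1/4}$ was also used by Delaigle and Hall (2016).

**Theorem 4.** *Let $a<3$, and assume (A1)–(A4), (S1) and (S2). For fixed $z>0$, compute $I_n(z)$ with $h=\hat h$ and extend it by $2B_KL\hat h^{r-1/2}$ at each end. The resulting interval covers $f_X(x)$ with probability tending to one, and its length is $(4B_KL+o_p(1))\hat h^{r-1/2}=o_p(1)$. If $\phi_u(t)\ge M^{-1}\exp(-M|t|^\beta)$, the length is $O_p((\log n)^{-(r-1/2)/\beta})$.*

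## 3 The Cost of Not Knowing the Error Distribution

In this section the errors are identically distributed. Fix $\alpha\in(0,1)$, $z=z_{1-\alpha/2}$ and $0<L\le M$. Fix a model, called the center, that satisfies (A1)–(A3), (O1), (O2) and the following condition.

**(C).** The error has a density $f_u$. The functions $f_X(\tau+\cdot)$ and $f_u$ are infinitely differentiable away from 0, and each derivative is integrable outside every neighborhood of 0. Also $f_X(x)>0$ and $f_u(x-\tau)>0$.

Mark the quantities of the center by a superscript 0. Let $\mathcal N_\varepsilon$ consist of the models that satisfy (A1)–(A3), (O1) and (O2) with $2M$ in place of $M$, together with

$$\|(R-R^0)^{(r)}\|_2\le L,\qquad |\tau-\tau^0|+\|\phi_X-\phi_X^0\|_\infty+\|\phi_u/\phi_u^0-1\|_\infty\le\varepsilon .$$

Let $\mathcal N_\varepsilon^{\rm known}$ be the subset on which $\phi_u=\phi_u^0$.

A sequence of intervals $[\underline c_n,\overline c_n]$ is *honest* on $\mathcal N$ if

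$$\limsup_n\sup_{\mathcal N}P(f_X(x)<\underline c_n)\le\frac\alpha2,\qquad \limsup_n\sup_{\mathcal N}P(f_X(x)>\overline c_n)\le\frac\alpha2 .$$

It has *length at most* $\ell_n$ if $\sup_{\mathcal N}P(\overline c_n-\underline c_n>\ell_n)\to0$. Put

$$m=2r+2\beta,\qquad\rho=\frac{2r-1}{2m}.$$

Let $\lambda(\mathcal N)$ be the infimum of those $\lambda$ for which some honest sequence has length at most $\lambda n^{-\rho}$. Finally, let

$$\lambda^*(v)=\frac{2}{\sqrt{m\sin2\pi\rho}}\Big(\frac{L^2}{1-2\rho}\Big)^{1/2-\rho}\Big(\frac{z^2v}{2\rho c^2}\Big)^{\rho}.$$

**Theorem 5.** *With $c$, $\tau$ and $f_Y$ taken at the center,*

$$\lim_{\varepsilon\to0}\lambda(\mathcal N_\varepsilon^{\rm known})=\lambda^*\big(f_Y(x)\big).$$

*If $a<3$, then*

$$\lim_{\varepsilon\to0}\lambda(\mathcal N_\varepsilon)=\lambda^*\big(f_Y(x)+f_Y(2\tau-x)\big).$$

*The second limit is approached by the intervals $I_n(z)$ extended by $B_KLh^{r-1/2}$ at each end, with $K$ and $h\asymp n^{-1/m}$ chosen suitably for the center.*

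The length $\lambda^*(v)n^{-\rho}$ depends on $v$ and $n$ only through $v/n$. So a statistician who does not know the error distribution needs

$$1+\frac{f_Y(2\tau-x)}{f_Y(x)} \tag{3.1}$$

times as many observations as one who does. The formula does not involve $r$, $L$ or $\alpha$, and it has the same form for every $\beta$ and every $a<3$. The lower bound keeps $\tau$ fixed, so knowing $\tau$ would not help.

A flatter edge no longer reveals enough about the errors.

**Theorem 6.** *Let the center be $f_X=\gamma_a$ with $a>3$, and $f_u(y)=e^{-|y|}/2$. Suppose that $\gamma_a''(x)\neq0$. For every $\varepsilon>0$ there is $c_1>0$ such that no honest sequence on $\mathcal N_\varepsilon$ has length at most $c_1n^{-\rho+(a-3)/m}$. In particular, $\lambda(\mathcal N_\varepsilon)=\infty$.*

We do not treat the borderline value $a=3$.

## 4 Examples

**Decreasing densities.** Let $f=f_X(\tau+\cdot)$ be nonincreasing on $[0,\infty)$ and satisfy (A1) with $a=1$. Then $b_0=f(0)>0$, and

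$$-i\zeta\,\phi_f(\zeta)=\int_0^\infty(1-e^{i\zeta y})|f'(y)|\,dy .$$

The right side has positive real part when $\operatorname{Im}\zeta\ge0$ and $\zeta\ne0$, so (A2) holds. This zero-free property goes back to Pólya (1918). The example includes the exponential and half-normal densities of stochastic frontier analysis.

**Infinitely divisible densities.** An infinitely divisible law on a half-line has a transform without zeros in the closed upper half-plane. So (A1) with $b_0\ne0$ implies (A2). Gamma densities of any scale and of shape less than 3 are thus covered by Theorems 1, 2, 4 and 5.

**The size of the cost.** If $f_u$ is unimodal, then $f_u(x-\tau+y)\le f_u(x-\tau-y)$ for $y\ge0$. Hence $f_Y(2\tau-x)\le f_Y(x)$, and (3.1) is at most 2. For a standard exponential $X$ and $f_u(y)=e^{-|y|}/2$, we have $f_Y(x)=(2x+1)e^{-x}/4$ and $f_Y(-x)=e^{-x}/4$. The cost is then $1+1/(2x+1)$, or one third more data at $x=1$.

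## 5 Proofs of Main Results

The operator $\mathcal E_h$ reproduces the function $w(v)=v$, and $\mathcal C$ annihilates it. The procedure is therefore translation equivariant, and we take $\tau=0$. Throughout, $h$ is small, $n$ is large, and $C$ depends only on the fixed quantities and on $z$. The four lemmas assume (A1)–(A4) and $a<3$.

The kernel $K$ is a Schwartz function whose moments of positive order vanish. So the gamma terms in (A1) contribute $O(h^r)$ to the bias at $x$. Applying the Cauchy–Schwarz inequality to $\int(1-\phi_K(ht))\phi_R(t)e^{-itx}dt$ gives

$$|f_h(x)-f_X(x)|\le B_K\|R^{(r)}\|_2\,h^{r-1/2}+Ch^r. \tag{5.1}$$

A fixed $R$ contributes only $o(h^{r-1/2})$, uniformly in $x$, because $\phi_K=1$ near 0.

**Lemma 5.1.** *We have $\log|\phi_X|=\mathcal C\theta$ and*

$$\int_{2/h}^\infty|\mathcal E_h\theta(v)-\theta(v)|\,v^{-3}dv\le Ch^{r-a+5/2}. \tag{5.2}$$

*Proof.* The function $R$ vanishes on the negative axis, so $|\phi_R(\zeta)|\le M|\zeta|^{-r}$ in the closed upper half-plane. Hence

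$$\Psi(\zeta)=\sum_{k=0}^rb_k(1-i\zeta)^{-k}+(1-i\zeta)^a\phi_R(\zeta)\to b_0\quad\text{as }|\zeta|\to\infty,$$

uniformly over the models, and $|b_0|\ge1/M$.

By (A2), $F=\log\phi_X$ is analytic in the half-plane, with $F(0)=0$ and $F(\zeta)=O(\log|\zeta|)$ at infinity. By (A3) it is locally Hölder of order $1/2$ up to the boundary. Cauchy's formula gives

$$\frac{F(t)}t=\frac1{\pi i}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{F(v)}{v(v-t)}\,dv .$$

Taking real parts and using that $\theta$ is odd proves the first claim.

Next, $\theta(v)=a\arctan v+\arg\Psi(v)$, and the finite sum in $\Psi(v)$ is analytic in $1/v$ near 0. Taylor's formula shows that for $v\ge C$ the phase is a polynomial of degree at most $r$ in $1/v$, plus a remainder $\varrho$ with

$$|\varrho(v)|\le C\big(v^{-r-1}+v^a|\phi_R(v)|\big).$$

The Cauchy–Schwarz inequality gives $\int_{2/h}^\infty|\varrho|v^{-3}dv\le Ch^{r-a+5/2}$. By scaling and finite dimensionality,

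$$|\Pi_hw(v)|\le Ch^2v\int_{2/h}^{3/h}|w|,\qquad v\ge2/h. \tag{5.3}$$

Since $\mathcal E_h\theta-\theta=\Pi_h\varrho-\varrho$ on $(2/h,\infty)$, (5.2) follows. □

Put

$$q(t)=e^{-itx}\phi_K(ht)\phi_X(t),\qquad \Lambda(D)=\frac1\pi\operatorname{Re}\int_0^{1/h}q(t)D(t)\,dt .$$

Then $q$ is the transform of $f_h(x+\cdot)$, and $\Lambda(1)=f_h(x)$. Let $\Delta_0=\mathcal C(\mathcal E_h\theta-\theta)$.

**Lemma 5.2.** *We have $|\Lambda(\Delta_0)|\le Ch^{r-a+5/2}$. If $w$ is real and Hölder of order $1/2$ on $[0,3/h]$, with $w(0)=0$, then*

$$\Lambda(\mathcal Aw)=\int_0^{3/h}G(v)w(v)\,dv,\qquad G=-\frac2\pi\operatorname{Im}q+G_1 .$$

*Here $|G_1(v)|\le Cv^{-3}$ for $v\ge1$, and $|G_1(v)+2f_h(x)/(\pi v)|\le C$ for $v<1$.*

*Proof.* Split $f_X$ smoothly into a part supported in $[0,x/2]$ and a part whose first three derivatives are bounded in $L^1$. Since $K$ is a Schwartz function, $\int_x^\infty|f_h^{(k)}|\le C$ for $0\le k\le3$. Three integrations by parts then show that

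$$U(v)=\int_0^\infty\sin(vy)f_h(x+y)\,dy-\frac{f_h(x)}v$$

satisfies $|U(v)|\le Cv^{-3}$.

The function $\operatorname{Re}q$ is the cosine transform of $f_h(x+y)+f_h(x-y)$, $y>0$. The conjugacy of the cosine and sine transforms gives

$$\frac{2v}\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\operatorname{Re}q(t)}{v^2-t^2}\,dt=\int_0^\infty\sin(vy)\{f_h(x+y)+f_h(x-y)\}\,dy .$$

The right side equals $-\operatorname{Im}q(v)+2U(v)+2f_h(x)/v$. Also $t^2/(v^2-t^2)=v^2/(v^2-t^2)-1$ and $\int_0^\infty\operatorname{Re}q=\pi f_h(x)$.

Let $g$ be real, Hölder of order $1/2$ on $[0,2/h]$, zero at 0, and $O(v)$ beyond $2/h$. Changing the order of integration, we obtain

$$\Lambda(\mathcal Cg)=\frac1\pi\int_0^\infty\{2U(v)-\operatorname{Im}q(v)\}\,g(v)\,dv. \tag{5.4}$$

On $[0,2/h]$ the change is justified by the duality of the Hilbert transform between $L^{3/2}$ and $L^3$, since $g(v)/v\in L^{3/2}$. Beyond $2/h$ it is Fubini's theorem.

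The function $q$ vanishes beyond $1/h$, so (5.4) and (5.2) prove the first claim. For the second, take $g=\mathcal E_hw$ and add $\Lambda(iw)=-\pi^{-1}\int w\operatorname{Im}q$. This gives $G_1=2U/\pi$ on $(0,2/h]$. On $(2/h,3/h]$, (5.3) gives $|G_1|\le Ch^2\int_{2/h}^\infty v^{-2}dv\le Ch^3$. □

Define

$$Z(y)=\int_0^{3/h}G(v)\operatorname{Im}\frac{e^{ivy}}{\phi_Y(v)}\,dv,\qquad Z_j=Z(Y_j).$$

Each $\phi_{u_j}/\phi_u$ is real, so $EZ_j=0$ for every $j$. Let

$$\mathcal P(z)=\Big\{p:-2\sum\log(np_j)\le z^2\Big\},\qquad \eta=\frac{\sqrt{n^{-1}\log n}}{\min_{[0,3/h]}|\phi_Y|},\qquad A_h=\int_0^{1/h}|\phi_X| .$$

**Lemma 5.3.** *With probability tending to one, the following hold simultaneously for all $p\in\mathcal P(z)$ and all small $h\ge1/n$ with $\eta\log n\le1$. The function $\hat\phi_p$ has no zero on $[0,3/h]$, and*

$$|T(p)-f_h(x)|\le C\big(h^{r-a+5/2}+A_h\eta\log n\big),$$

$$\Big|T(p)-f_h(x)-\sum p_jZ_j\Big|\le C\big(h^{r-a+5/2}+A_h\eta^2\log^2n\big).$$

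*Proof.* With probability tending to one, $n^{-1}\sum|Y_j|^{1/2}\le\log n$. Then $\hat\phi$ is Hölder of order $1/2$ with constant $2\log n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that, with probability tending to one, also

$$\sup_{0\le t\le3n}|\hat\phi(t)-\phi_Y(t)|\le C\sqrt{n^{-1}\log n}. \tag{5.5}$$

We work on these two events.

For $p\in\mathcal P(z)$ write $np_j=1+e_j$. Then $\sum e_j=0$ and $\sum\{e_j-\log(1+e_j)\}\le z^2/2$. The summands are nonnegative, so $e_j\le C$ and $\sum e_j^2\le C$. Hence $\|\hat\phi_p-\hat\phi\|_\infty\le Cn^{-1/2}$, and $\hat\phi_p$ has Hölder constant at most $C\log n$.

It follows that $\delta_p=\hat\phi_p/\phi_Y-1$ is bounded by $C\eta\le1/2$ on $[0,3/h]$. Its Hölder constant is at most $Cn\log n$, because $|\phi_Y|\ge n^{-1/2}$ there. Moreover,

$$\hat\theta_p-\theta=\operatorname{Im}\log(1+\delta_p)=\operatorname{Im}\delta_p+O(\eta^2).$$

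We claim that any real $w$ with $w(0)=0$ and Hölder constant at most $n^2$ satisfies

$$\sup_{0<t\le1/h}|\mathcal Aw(t)|\le C\big(\|w\|_\infty\log n+n^{-2}\big). \tag{5.6}$$

Extend $w$ as an odd function. The range $v\le2/h$ in (2.1) contributes $\{H(t)-H(0)\}/\pi$, where $H(t)=\mathrm{p.v.}\int_{-2/h}^{2/h}w(v)(v-t)^{-1}dv$. Splitting this integral at $|v-t|=n^{-8}$ gives the required bound. By (5.3), the range $v>2/h$ contributes at most $C\|w\|_\infty$. This proves (5.6).

By Lemma 5.1 and (5.6), on $[0,1/h]$,

$$\exp(\mathcal A\hat\theta_p)=\phi_Xe^{\Delta},\qquad \Delta=\mathcal A(\hat\theta_p-\theta)+\Delta_0,\qquad|\Delta(t)|\le C\big(\eta\log n+t^2h^{r-a+5/2}\big). \tag{5.7}$$

Thus $T(p)=\Lambda(e^\Delta)$ with $\Delta$ bounded, and

$$|\Lambda(e^\Delta-1-\Delta)|\le C\big(A_h\eta^2\log^2n+h^{2r-a}\big).$$

Here $h^{2r-a}\le h^{r-a+5/2}$, and Lemma 5.2 bounds $\Lambda(\Delta_0)$. By (5.6), the remaining term $\Lambda(\mathcal A(\hat\theta_p-\theta))$ is $O(A_h\eta\log n)$. It differs by $O(A_h\eta^2\log n)$ from $\Lambda(\mathcal A\operatorname{Im}\delta_p)$, which equals $\sum p_jZ_j$ by Lemma 5.2. □

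**Lemma 5.4.** *Under (O1) and (O2), as $h\to0$, we have $\|Z\|_\infty\le Ch^{-\beta-1}$ and $\int Z^2f_Y=n\sigma_n^2(1+o(1))$.*

*Proof.* Since $a+\beta>1$, the densities $f_Y$ are uniformly bounded and equicontinuous.

On $(0,1)$ we have $\operatorname{Im}(e^{ivy}/\phi_Y(v))=\sin vy+O(v^{1/2})$. The integral $\int_0^1v^{-1}\sin(vy)\,dv$ is bounded in $y$. So $G_1$ on $(0,1)$ contributes a bounded function to $Z$.

The contribution of $G_1$ on $[1,3/h]$ is at most $C\int_1^{3/h}v^{a+\beta-3}dv\le Ch^{-\beta-1}$ in absolute value. By Plancherel's theorem, its squared $L^2$ norm is at most

$$C\int_1^{3/h}v^{2a+2\beta-6}dv=o(h^{-2\beta-1}), \tag{5.8}$$

because $a<3$.

By the identity $-2\operatorname{Im}A\operatorname{Im}B=\operatorname{Re}(AB-\bar AB)$, the rest of $Z$ is

$$Z^*(y)=\frac1\pi\operatorname{Re}\int_0^{1/h}\frac{\phi_K(hv)}{\phi_u(v)}\Big\{e^{iv(y-x)}-\frac{\overline{\phi_X(v)}}{\phi_X(v)}e^{iv(y+x)}\Big\}dv. \tag{5.9}$$

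Clearly $\|Z^*\|_\infty\le Ch^{-\beta-1}$. As $v\to\infty$, $\overline{\phi_X(v)}/\phi_X(v)\to e^{-i\pi a}$. Let

$$J_s(y)=\frac1\pi\int_0^1\phi_K(t)t^\beta\cos(ty-\pi s)\,dt,$$

so that $\|J_s\|_2=S_K$. Substituting $v=t/h$, and using bounded convergence and Plancherel's theorem, we find that

$$h^{\beta+1/2}Z^*(y)-\frac1{c\sqrt h}\Big\{J_0\Big(\frac{y-x}h\Big)-J_a\Big(\frac{y+x}h\Big)\Big\}\to0\quad\text{in }L^2(dy).$$

The two terms concentrate at the separated points $x$ and $-x$. Hence $h^{2\beta+1}\int Z^2f_Y=c^{-2}S_K^2V(x)+o(1)$. □

**Proof of Theorem 1:** We have $\eta\le C\sigma_nh^{1/2-a}\sqrt{\log n}$ and $A_h\le Ch^{-\max(1-a,0)}\log n$. By (O3), $\eta\log n\to0$ and

$$A_h\eta^2\log^2n\le C\sigma_n^2h^{-\mu}\log^4n=o(\sigma_n),\qquad h^{r-a+5/2}=O(h^{3-a}\sigma_n)=o(\sigma_n).$$

Lemma 5.3 therefore gives

$$\sup_{p\in\mathcal P(z)}\Big|T(p)-f_h(x)-\sum p_jZ_j\Big|=o_p(\sigma_n). \tag{5.10}$$

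By Lemma 5.4, $\sum EZ_j^2\sim n^2\sigma_n^2$ and $\max|Z_j|/(n\sigma_n)\le C(nh)^{-1/2}\to0$. Let $\bar Z$ be the mean of the $Z_j$, and let $s_n^2=\sum(Z_j-\bar Z)^2$. Lindeberg's theorem gives $\bar Z/\sigma_n\Longrightarrow_dN(0,1)$, which proves the first claim. Chebyshev's inequality gives $s_n/(n\sigma_n)\to1$ in probability.

Put $v_j=(Z_j-\bar Z)/s_n$. Then $\sum v_j=0$, $\sum v_j^2=1$, $\max|v_j|=o_p(1)$, and

$$\sum p_jZ_j=\bar Z+\frac{s_n}n\sum e_jv_j .$$

For $|z'|<z$, the choice $e_j=z'v_j$ belongs to $\mathcal P(z)$ with probability tending to one. Conversely, for $e>-1$ and $s<1$,

$$se\le\{e-\log(1+e)\}+\{-s-\log(1-s)\}.$$

Taking $s=\pm zv_j$ and summing shows that $|\sum e_jv_j|\le z+o_p(1)$ on $\mathcal P(z)$. So the extreme values of $T$ on $\mathcal P(z)$ are $\hat f_n(x)\pm z\sigma_n+o_p(\sigma_n)$.

On the event of Lemma 5.3, $T$ is continuous on the compact set $\mathcal P(z+1)$. The infimum defining $l(\vartheta)$ is then attained whenever it is at most $z^2$. Hence $I_n(z)=T(\mathcal P(z))$, which is an interval because $\mathcal P(z)$ is convex. □

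**Proof of Theorem 2:** By (5.1) and (O4), $f_h(x)-f_X(x)=o(\sigma_n)$. For every $z>0$, Theorem 1 then gives

$$P\{l(f_X(x))\le z^2\}=P\{f_X(x)\in I_n(z)\}\to P(\chi_1^2\le z^2).\qquad\square$$

**Proof of Theorem 3:** Under (B), $\phi_X$ has no real zero. Since $\Psi\to b_0\ne0$, the bounds in (A2) hold on the real line for a larger $M$, and $\phi_X$ has finitely many zeros $\zeta_1,\dots,\zeta_N$ in the upper half-plane, counted with multiplicity. They are invariant under $\zeta\mapsto-\bar\zeta$, and none is purely imaginary. So $N$ is even, and

$$Q(t)=\prod_{k=1}^N(1-t^2/\zeta_k^2)$$

is a real even polynomial, positive on $\mathbb R$.

The function $\phi_X/Q$ has phase $\theta$ and no zero in the closed upper half-plane. The proof of Lemma 5.1 now gives (5.2) and $\mathcal C\theta=\log|\phi_X/Q|$. Hence (5.7) holds with $Q\exp(\mathcal A\hat\theta_p)$ on the left. The later arguments use (A2) only on the real line, so (5.10) holds for $T(p;x,Q)$. It remains to show that replacing $Q$ by $\hat Q_p$ costs $o_p(\sigma_n)$, uniformly on $\mathcal P(z)$.

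*The degree.* The function $(1-i\zeta)^{a+2N}\phi_X(\zeta)/Q(\zeta)$ is zero-free in the closed upper half-plane, has a nonzero limit at infinity, and is positive on the imaginary axis. Its logarithm therefore has a real limit, and $\theta(v)\to a\pi/2+N\pi$. By the expansion of $\theta$ in Lemma 5.1 and the bound $|\hat\theta-\theta|\le C\eta$, $\hat\theta_\infty$ has the same limit in probability. Since $0<a\pi/2<2\pi$ and $N$ is even, $P(\hat N=N)\to1$.

*The regressors.* By (5.7) and (O3), $\int_0^{1/h}|\phi_X\Delta|=o_p(1)$ uniformly in $p$. For $1\le k\le N$, the function $t^{2k}/Q$ is a constant plus a bounded integrable function. Hence $T(p;x,t^{2k})=O_p(1)$. Also $T(p;y,t^{2k}\phi_W)$ converges in probability, uniformly in $p$ and $y$, to the inverse transform $g_k(y)$ of $t^{2k}\phi_W\phi_X/Q$.

The $g_k$ are linearly independent on $[\bar x+2,\bar x+3]$. To see this, note that a linear combination of them is the inverse transform of $P\phi_W\phi_X/Q$, where $P$ is even, $\deg P\le2N$ and $P(0)=0$. For $y>\bar x+1$, close the contour in the lower half-plane. The result is an exponential polynomial in $y$, which vanishes on an interval only if none of the points $-\zeta_k$ is a pole. By (B), $\phi_W\phi_X$ is nonzero at these points. So $Q$ divides $P$, and $P=0$.

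*The residual.* Apply Lemmas 5.2 and 5.3 at $y\in[\bar x+2,\bar x+3]$, with $q$ multiplied by $\phi_W$. This convolves $f_h$ with the density $f_W$, and the proofs are unchanged. The centering $K_h*f_W*f_X(y)$ is $O(h^r)$, because $f_W*f_X$ vanishes beyond $\bar x+1$. Now $|q(v)|\le C(1+v)^{-3}$, so by (5.8) the corresponding variables $Z_j$ satisfy $\sum EZ_j^2=o(n^2\sigma_n^2)$, uniformly in $y$. On $\mathcal P(z)$,

$$\Big|\sum p_jZ_j\Big|\le|\bar Z|+Cn^{-1}\Big(\sum Z_j^2\Big)^{1/2}.$$

Squaring, taking expectations and integrating over $y$, we see that the $L^2$ norm of $T(p;\cdot,Q\phi_W)$ on the interval is $o_p(\sigma_n)$, uniformly in $p$.

The Gram matrix of the least squares problem has a nonsingular limit. Hence, with probability tending to one, $\hat Q_p$ is continuous in $p$, and the coefficients of $\hat Q_p-Q$ are uniformly $o_p(\sigma_n)$. Thus (5.10) holds for $T(p;x,\hat Q_p)$, and the rest of the proofs of Theorems 1 and 2 applies. □

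**Proof of Theorem 4:** By (5.5), (A2) and (S1), $\hat h\to0$ in probability. Under the exponential lower bound on $\phi_u$, the same facts give $\hat h=O_p((\log n)^{-1/\beta})$.

On the event of Lemma 5.3, with $h=\hat h$, we have $\eta\le2n^{-1/4}\sqrt{\log n}$ and $A_h\le1/h$. Also $h^{-r-1/2}\le n^{7/48}$, because $r\ge3$. The first bound of that lemma shows that all points of $I_n(z)$ lie within $o_p(\hat h^{r-1/2})$ of $f_{\hat h}(x)$. Now apply (5.1). □

**Proof of Theorem 5:** We first treat unknown errors. Write $V=V(x)$ and $s=z\sqrt V/c$ at the center.

*An extremal problem.* For a function $\kappa$, let $S(\kappa)$ and $B(\kappa)$ be the quantities in (2.3) with $\kappa$ in place of $\phi_K$. Take

$$\kappa(t)=\frac1{1+|t/t_0|^m},\qquad t_0^m=\frac{2\rho L^2}{(1-2\rho)s^2}.$$

Beta integrals give

$$S^2=\frac{2\rho\,t_0^{2\beta+1}}{m\sin2\pi\rho},\qquad B^2=\frac{(1-2\rho)\,t_0^{1-2r}}{m\sin2\pi\rho},\qquad 2(sS+LB)=\lambda^*(V).$$

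Let $\|\xi\|_{-\beta}^2=(2\pi)^{-1}\int|t|^{-2\beta}|\phi_\xi(t)|^2dt$, and define $\xi_*$ by

$$\phi_{\xi_*}(t)=\frac sS|t|^{2\beta}\kappa(t)=\frac LB|t|^{-2r}(1-\kappa(t)).$$

The two expressions agree by the choice of $t_0$. They show that $\|\xi_*\|_{-\beta}=s$ and $\|\xi_*^{(r)}\|_2=L$. Writing $1=\kappa+(1-\kappa)$ in the inversion formula gives $\xi_*(0)=sS+LB$.

*Upper bound.* Smooth modifications of $\kappa$ that equal 1 near 0 and vanish near infinity make $2(sS+LB)$ as close to $\lambda^*(V)$ as we wish. Write such a modification as $\phi_K(bt)$ with $K$ satisfying (A4), and take $h=bn^{-1/m}$. Then (O3) holds.

Apply (5.1) to $R-R^0$ and the remark after it to $R^0$. This bounds the bias on $\mathcal N_\varepsilon$ by $(B_KL+o(1))h^{r-1/2}$. By Theorem 1, the extended intervals are honest, and their length is

$$2\big(z\sigma_n+B_KLh^{r-1/2}\big)(1+o_p(1)).$$

At the center, the leading factor is $2(sS+LB)n^{-\rho}$ for the modified $\kappa$. By Fourier inversion and dominated convergence, $V(x)/c^2$ tends to its value at the center as $\varepsilon\to0$, uniformly on $\mathcal N_\varepsilon$. Hence $\lim_{\varepsilon\to0}\lambda(\mathcal N_\varepsilon)\le\lambda^*(V)$.

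*Choice of the perturbations.* From now on $f_X,f_u,f_Y$ refer to the center. Fix $\lambda<\lambda^*(V)$ and an integer $k>m$. Let $\mathcal D$ be the set of $k$th derivatives of real, smooth, compactly supported functions.

A real function whose transform lies in $C_c^\infty(\mathbb R\setminus\{0\})$ is the $k$th derivative of a Schwartz function. Cutting off that Schwartz function shows that $\mathcal D$ is dense for the norm $\|\cdot\|_{-a}$, and also for the norm $\|\xi\|_{-\beta}+\|\xi^{(r)}\|_2$. The latter norm controls $|\xi(0)|$. So there is $\xi\in\mathcal D$ with

$$\|\xi^{(r)}\|_2<L,\qquad\|\xi\|_{-\beta}<s,\qquad2\xi(0)>\lambda .$$

For $\chi\in\mathcal D$, define real functions $\xi_1,\xi_2\in L^2$ by

$$\phi_{\xi_1}(t)=c|t|^{-\beta}\phi_\xi(t)+b_0(-it)^{-a}\phi_\chi(t),\qquad\phi_{\xi_2}(t)=b_0(-it)^{-a}\phi_\chi(-t).$$

By (C), and because $X$ has mass near 0, both $f_Y(x)$ and $f_Y(-x)$ are positive. Put

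$$\mathcal I=\frac{\|\xi_1\|_2^2}{f_Y(x)}+\frac{\|\xi_2\|_2^2}{f_Y(-x)}.$$

Choose $\chi$ so that $b_0(-it)^{-a}\phi_\chi$ is close in $L^2$ to $-\{f_Y(-x)/V\}c|t|^{-\beta}\phi_\xi$. Then $\mathcal I$ is close to $c^2\|\xi\|_{-\beta}^2/V$, and we may assume that $\mathcal I<z^2$.

*Two models.* With $h=n^{-1/m}$, let

$$d(y)=h^{r-1/2}\xi\Big(\frac{y-x}h\Big),\qquad g(y)=h^{r+\beta-a-1/2}\Big\{\chi\Big(\frac{y-x}h\Big)+\chi\Big(\frac{-y-x}h\Big)\Big\}.$$

Both functions integrate to zero and tend to zero uniformly, and $g$ is even. By (C), the pairs $(f_X+d,f_u+g)$ and $(f_X-d,f_u-g)$ consist of densities for large $n$.

They belong to $\mathcal N_\varepsilon$ for large $n$. Indeed, $\|d^{(r)}\|_2<L$, and $\|d^{(j)}\|_1\to0$ for $j\le r$. In the closed upper half-plane,

$$|\phi_d(\zeta)|\le Ch^{r+1/2}(1+h|\zeta|)^{-r}\le Ch^{r+1/2-a}(1+|\zeta|)^{-a}.$$

On the real line, $(1+|t|)^{\beta+1}|\phi_g(t)|\le Ch^{r-a-1/2}\to0$.

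The densities of $Y$ in the two models are

$$f^\pm=f_Y+d*g\pm D,\qquad D=d*f_u+f_X*g .$$

We have $h^{-\beta}\phi_u(t/h)\to c|t|^{-\beta}$ and $h^{-a}\phi_X(t/h)\to b_0(-it)^{-a}$, with dominating functions $M|t|^{-\beta}$ and $M|t|^{-a}$. By Plancherel's theorem,

$$\sqrt n\,D(y)-\frac1{\sqrt h}\Big\{\xi_1\Big(\frac{y-x}h\Big)+\xi_2\Big(\frac{y+x}h\Big)\Big\}\to0\quad\text{in }L^2(dy). \tag{5.11}$$

Let $\mathcal U$ be a bounded neighborhood of $\{x,-x\}$ on which $f_Y$ is bounded away from zero. Outside $\mathcal U$, we can move $k$ derivatives from $d$ and $g$ to $f_u$ and $f_X$. By (C),

$$\int_{\mathcal U^c}|D|=O(h^k)=o(1/n).$$

Hence replacing $f^+$ by $f^-+2D1_{\mathcal U}$ changes the $n$-fold product measure by $o(1)$ in total variation.

After this replacement the likelihood ratio is $\prod(1+w_j)$, where $w_j=2(D1_{\mathcal U}/f^-)(Y_j)$. Under $f^-$ we have $\max|w_j|\to0$ and $nEw_1\to0$. By (5.11), $nEw_1^2\to4\mathcal I$. The log likelihood ratio therefore converges in distribution to $N(-2\mathcal I,4\mathcal I)$. With $\Phi$ the standard normal distribution function, the smallest sum of the two error probabilities of a test converges to $2\Phi(-\sqrt{\mathcal I})>\alpha$.

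*Lower bound.* The two values of the density at $x$ differ by $2\xi(0)n^{-\rho}>\lambda n^{-\rho}$. Suppose an honest sequence had length at most $\lambda n^{-\rho}$. Select the model with the larger value whenever $\underline c_n$ exceeds the smaller value. Both error probabilities of this test are at most $\alpha/2+o(1)$, a contradiction. Thus $\lambda(\mathcal N_\varepsilon)\ge\lambda^*(V)$ for every $\varepsilon>0$.

*Known errors.* Put $s=z\sqrt{f_Y(x)}/c$. The lower bound is proved as above, with $\chi=0$. For the upper bound, (1.2) is the sample mean of the first term in (5.9). By the computation following (5.9), it is uniformly asymptotically normal with mean $f_h(x)$ and variance $S_K^2f_Y(x)/(c^2nh^{2\beta+1})$. Use the interval $\tilde f_n(x)\pm(z\bar\sigma_n+B_KLh^{r-1/2})$, where $\bar\sigma_n^2$ is the supremum of this variance over $\mathcal N_\varepsilon^{\rm known}$. Neither step uses $a<3$. □

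**Proof of Theorem 6:** Here $\beta=2$ and $R^0=0$. Let $h=n^{-1/m}$ and fix an integer $k>m$. Choose $\psi\in C_c^\infty(0,1)$ with $\int y^2\psi=1$ and $\int y^j\psi=0$ for all other $j$ with $0\le j\le k$. Let $\psi^e$ and $\psi^o$ be its even and odd parts, and let the subscript $h$ denote rescaling as in $K_h$. Put $\nu_n=\nu h^{r+1/2-a}$ for a small constant $\nu>0$. Consider the models

$$(\gamma_a+\nu_n\psi_h*\gamma_a,\ f_u)\qquad\text{and}\qquad(\gamma_a,\ f_u+\nu_n\psi_h^e*f_u).$$

Since $|\psi_h*\gamma_a|\le C\gamma_a$ and $|\psi^e_h*f_u|\le Cf_u$, all four functions are densities for large $n$. The transforms of the center are multiplied by factors $1+O(\nu_n/(1+h|\zeta|))$, and $\nu_n/h\to0$.

Let $R=\nu_n\psi_h*\gamma_a$. For $j\le r$, Plancherel's theorem on the line $\operatorname{Im}\zeta=-1/2$ gives

$$\int_0^\infty e^yR^{(j)}(y)^2dy\le C\nu_n^2\int(1+|t|)^{2r-2a}(1+h|t|)^{-2k}dt\le C\nu^2 .$$

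This bounds both the $L^1$ and the $L^2$ norms of $R^{(j)}$ by $C\nu$. So both models lie in $\mathcal N_\varepsilon$ for small $\nu$ and large $n$.

The two densities of $Y$ differ by $D=\nu_n\psi_h^o*f_Y$, and all moments of $\psi^o$ up to order $k$ vanish. Hence

$$\|D\|_2^2\le C\nu_n^2\int|t|^{-2a-4}|\phi_{\psi^o}(ht)|^2dt\le C\nu_n^2h^{2a+3}=C\nu^2/n .$$

Since $f_Y'=\gamma_a*f_u'$ and $f_Y''=f_Y-\gamma_a$, all derivatives of $f_Y$ are integrable away from 0. Therefore $\int_{|y|>1}|D|=O(h^k)=o(1/n)$. On $[-1,1]$ both densities are bounded away from zero. Their squared Hellinger distance is thus at most $(C\nu^2+o(1))/n$. For small $\nu$, the sum of the error probabilities of any test is eventually at least $(1+\alpha)/2$.

The values of the two latent densities at $x$ differ by

$$\tfrac12\nu_nh^2\{|\gamma_a''(x)|+o(1)\}=\tfrac12\nu\{|\gamma_a''(x)|+o(1)\}\,n^{-\rho+(a-3)/m}.$$

The testing argument in the proof of Theorem 5 completes the proof. □

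## References

[1] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

[2] Chen, S. X. (1996). Empirical likelihood confidence intervals for nonparametric density estimation. *Biometrika*, **83**, 329–341.

[3] Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. Roy. Statist. Soc. B*, **78**, 231–252.

[4] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

[5] Fan, J. (1991). Asymptotic normality for deconvolution kernel density estimators. *Sankhyā A*, **53**, 97–110.

[6] Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *J. Amer. Statist. Assoc.*, **115**, 425–441.

[7] Hayes, M. H., Lim, J. S. and Oppenheim, A. V. (1980). Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, **28**, 672–680.

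[8] Kato, K. and Sasaki, Y. (2018). Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometrics*, **207**, 129–161.

[9] Nghiem, L. and Potgieter, C. J. (2018). Density estimation in the presence of heteroscedastic measurement error of unknown type using phase function deconvolution. *Statist. Med.*, **37**, 3679–3692.

[10] Owen, A. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, **75**, 237–249.

[11] Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Math. Z.*, **2**, 352–383.

[12] Quatieri, T. F. and Oppenheim, A. V. (1981). Iterative techniques for minimum phase signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, **29**, 1187–1193.

[13] Song, W. (2011). Empirical likelihood confidence intervals for density function in errors-in-variables model. *J. Statist. Res.*, **45**(2), 95–110.
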